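# The Minimax Delay of Anytime-Valid False Discovery Control for Large-Scale Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We monitor $K$ independent data streams, each of which may change from a known density $f_0$ to a known density $f_1$ at its own unknown time. A list of changed streams is reported at every time and may be revised later. With probability at least $1-\delta$, its false discovery proportion must never exceed $\alpha$. Suppose that $m$ streams change by time $H$, at no more than $q$ distinct times. We show that the minimax expected total time that changed streams spend off the list is
$$(1-\delta+o(1))\,\frac{m\log(K/m)+c_\alpha(m,q)\log H}{I}$$
whenever this expression divided by $m$ tends to infinity. Here $I\in(0,\infty)$ is the Kullback–Leibler number and $c_\alpha$ is explicit. It equals one for a common change time, and it grows only like $\log m$ for arbitrary change times. For the e-BH procedure on streamwise e-processes, the coefficient of $\log H$ under arbitrary change times is at least $(1-\alpha)m$. A recursive procedure based on the local CUSUM statistics attains the minimax delay up to the factor $1/(1-\delta)$, without knowing $m$, $q$ or $H$. We also find the sharp constant under false discovery rate control at all stopping times, when $m\to\infty$ and $m\log(eK/m)=o(\log m\log H)$.

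**Keywords:** False discovery proportion, CUSUM, anytime validity, quickest change detection, minimax optimality

## 1 Introduction

An operator who monitors many sensors or production features needs to know which of them have changed. Most theory for multiple streams concerns a single global alarm. Examples are the SUM and top-r schemes (Mei, 2010, 2011), the SUM-shrinkage schemes (K. Liu et al., 2019) and the mixture procedures (Xie and Siegmund, 2013). Optimality results were obtained by Fellouris and Sokolov (2016) and Chan (2017).

The adaptive top-r method of Cao and Zhang (2024) produces a list as well as an alarm. It selects streams by applying the Benjamini–Hochberg (BH) procedure to CUSUM p-values, and it raises an alarm when the sum of the selected CUSUM statistics is large. Their theorem bounds the expected size of the list at a fixed time, and they leave false alarms and worst-case delay for further study. In practice the list is read at times chosen from the data, such as the alarm time. This raises the question studied here: how quickly can changed streams enter a list that is reliable whenever it is read?

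Existing results do not answer it. Li and Tsung (2009) and Gandy and Lau (2013) consider the false discovery rate (FDR) at each fixed time, and Chen et al. (2020) use a prior on the change times. The closest work is Dandapanthula and Ramdas (2026). They show that a finite average run length rules out FDR control at all stopping times. They then introduce a criterion that allows the error to grow with the expected monitoring time. For it they prove first-order optimality for a fixed number of Gaussian streams as the level tends to zero.

FDR control at all stopping times can be obtained by applying e-BH (Wang and Ramdas, 2022) to one e-process per stream (Wang et al., 2025; Dandapanthula and Ramdas, 2026). See de Heide (2026) for closure principles. For one stream, such a guarantee is known to cost a delay of order $\log H$ for a change near time $H$; see, for example, T. Liu et al. (2026). One might therefore expect $m$ changes at unrelated times to cost $m\log H$.

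We show that the true cost is of order $\log m\cdot\log H$. Once $j$ changes have been confirmed, the list can carry about $\alpha j/(1-\alpha)$ provisional entries, so a small group of new changes does not wait for confirmation. A large group can pool its evidence in a top-r statistic, so it pays $\log H$ only once. Each large group multiplies the number of confirmed changes by at least $1/(1-\alpha)$. Hence only $O(\log m)$ groups pay at all.

The paper makes three main contributions, all for independent streams and revisable lists. First, we give a recursive procedure that controls the false discovery proportion (FDP) over an infinite horizon, for every configuration of change times. Second, we prove upper and lower bounds that determine the first-order minimax delay under this requirement. They hold uniformly in the number of streams, the number of changes and the horizon, up to a constant per changed stream. Third, we treat FDR control at all stopping times. We find the sharp coefficient of $\log m\log H$ when that term dominates and $m\to\infty$. We also show that streamwise e-BH can lose a factor of order $m/\log m$.

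Section 2 formulates the problem. Section 3 presents the procedure and its guarantees, and Section 4 gives the optimality results. Section 5 treats unknown normal means, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

We observe independent variables $X_{k,n}$, for $1\le k\le K$ and $n\ge1$. The density of $X_{k,n}$ is $f_0$ for $n<\nu_k$ and $f_1$ for $n\ge\nu_k$. The *configuration* $\nu\in\{1,2,\ldots,\infty\}^K$ is deterministic and unknown. The only assumption on the densities is
$$0<I=\int f_1\log(f_1/f_0)<\infty .$$
A procedure is a sequence of lists $\mathcal R_n\subset\{1,\ldots,K\}$ adapted to $\mathcal F_n$, which is generated by the data up to time $n$ and any independent randomization.

### 2.1 False discovery rate control

The false discovery proportion at time $n$ is
$$\mathrm{FDP}_n=\frac{\#\{k\in\mathcal R_n:\nu_k>n\}}{\max(|\mathcal R_n|,1)}. \tag{1}$$
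Its mean is the FDR of Benjamini and Hochberg (1995). Fix $\alpha,\delta\in(0,1)$. Our main requirement is
$$\mathbf P_\nu(\mathrm{FDP}_n>\alpha\text{ for some }n)\le\delta\quad\text{for all }\nu. \tag{2}$$
Javanmard and Montanari (2018) use the analogous criterion in online testing. We also study stopped FDR control (Wang et al., 2025):
$$\mathbf E_\nu(\mathrm{FDP}_\tau)\le\alpha\quad\text{for all }\nu\text{ and all bounded stopping times }\tau. \tag{3}$$
Requirement (2) implies (3) at level $\alpha+\delta$.

### 2.2 Change-point detection of large-scale data streams

The local CUSUM statistics (Page, 1954) are given by $W_{k,0}=0$ and
$$W_{k,n}=\Big(W_{k,n-1}+\log\frac{f_1(X_{k,n})}{f_0(X_{k,n})}\Big)^+. \tag{4}$$
Time reversal and Ville's maximal inequality for nonnegative supermartingales give
$$\mathbf P_\nu(W_{k,n}\ge y)\le e^{-y},\qquad n<\nu_k,\quad y\ge0. \tag{5}$$
Thus $e^{-W_{k,n}}$ is a p-value at each fixed time, as used by Cao and Zhang (2024).

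We measure speed by the *total delay*
$$D(\nu)=\mathbf E_\nu\sum_{n\ge1}\#\{k:\nu_k\le n,\ k\notin\mathcal R_n\}. \tag{6}$$
If no entry is ever withdrawn, this is the sum of the usual detection delays. A changed stream that is withdrawn is charged again for as long as it stays off the list.

For integers $1\le q\le m\le K$ and $H\ge1$, let $\mathcal D(m,q,H)$ be the maximum of $D(\nu)$ over configurations in which exactly $m$ streams change, all by time $H$, at no more than $q$ distinct times. The model of Cao and Zhang is $q=1$. The case $q=m$ allows arbitrary change times.

## 3 The proposed monitoring procedure for known post-change distributions

For $t\ge1$, $1\le r\le K$ and $\lambda>0$, define
$$\lambda(t)=\log\frac{6t(1+\log t)^2}{\delta},\qquad z(r,\lambda)=\log\frac Kr+\Big(2+\sqrt{\lambda/r}\Big)^2. \tag{7}$$
Then $\sum_{n\ge1}e^{-\lambda(n)}\le\delta/3$, and $z$ decreases in $r$ and increases in $\lambda$. Put $J_0=-2\log\int\sqrt{f_0f_1}$, which lies in $(0,I]$ by Jensen's inequality. Finally, let
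$$b_n=z(1,\lambda(n)),\qquad \ell_n=\lceil4b_n/J_0\rceil,\qquad r_\alpha(j)=\Big\lfloor\frac{\alpha j}{1-\alpha}\Big\rfloor .$$
The procedure keeps a set $\mathcal C$ of *confirmed* streams, initially empty. The CUSUM statistics are never reset, and ties are broken by stream index.

**Step 1 (watch).** At a time $n$ when no window is open, raise an alarm if, for some $r\ge1$,
$$\text{the sum of the $r$ largest }W_{k,n}\text{ with }k\notin\mathcal C\text{ is at least }r\,z(r,\lambda(n)). \tag{8}$$
If there is no alarm, call $n$ a *quiet* time. Report $\mathcal C$ together with the $r_\alpha(|\mathcal C|)$ unconfirmed streams that have the largest CUSUM statistics, or all of them if there are fewer.

**Step 2 (screen).** An alarm at time $T$ opens the *window* $T\le n\le T'$, where $T'=\min\{n:n-T\ge\ell_n\}$. At each such $n$, put $\lambda_n'=\lambda(2\ell_n(|\mathcal C|+1))$ and order all the statistics as $W_{[1],n}\ge\cdots\ge W_{[K],n}$. Report the top $R_n$ streams, where
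$$R_n=\max\{r:W_{[r],n}\ge z(\lfloor\alpha r\rfloor+1,\lambda_n')\},\qquad\max\emptyset=0. \tag{9}$$

**Step 3 (confirm).** After the report at time $T'$, add to $\mathcal C$ every stream with $W_{k,T'}\ge b_{T'}$. Return to Step 1 at time $T'+1$.

The procedure stores $O(K)$ numbers and uses $O(K\log K)$ operations per time step. Rule (8) is a top-r alarm with a data-driven $r$, in the spirit of Cao and Zhang (2024). The provisional entries in Step 1 are the augmentation of van der Laan et al. (2004). Rule (9) is a step-up procedure on the p-values $e^{-W_{k,n}}$, with the index $\lfloor\alpha r\rfloor+1$ of Lehmann and Romano (2005); see also Guo and Romano (2007).

The way these parts are joined matters. The level $\lambda_n'$ grows only like $\log\log n$. This is enough because, with high probability, windows open only near true change times, so the error budget of Step 2 is spent on few time points.

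**Theorem 1.** *For every $K$, the proposed procedure satisfies (2).*

To describe the delay, define
$$c_\alpha(m,q)=\max\sum_{i=1}^p\Big(1-\frac{r_\alpha(u_1+\cdots+u_{i-1})}{u_i}\Big)^+, \tag{10}$$
where the maximum is over $p\le q$ and positive integers with $u_1+\cdots+u_p\le m$. Think of $u_i$ as the size of the $i$th group of simultaneous changes. The $i$th term is the fraction of that group that does not fit into the provisional entries. Clearly $c_\alpha(m,1)=1$, and $c_\alpha(m,m)=m$ when $m<1/\alpha$.

**Lemma 1.** *With constants depending only on $\alpha$, we have $c_\alpha(m,q)\asymp\min\{q,\log(em)\}$ and*
$$c_\alpha(m,m)=\kappa(\alpha)\log m+O(1),\qquad\kappa(\alpha)=\max_{\alpha<w<1}\frac{w-\alpha}{(1-\alpha)\,w\log\frac1{1-w}}. \tag{11}$$

Write
$$\Psi=m\log(K/m)+c_\alpha(m,q)\log H. \tag{12}$$

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,\alpha,\delta,f_0,f_1)$ such that, for all $K,m,q,H$, the proposed procedure satisfies*
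$$\mathcal D(m,q,H)\le(1+\varepsilon)\Psi/I+Cm .$$

The first term of $\Psi$ is the cost of not knowing which streams changed. The second is the cost of not knowing when. The procedure uses none of $m$, $q$ and $H$, so the bound holds for all of them simultaneously.

## 4 Optimality

The lower bounds in this section apply to procedures that may randomize, store all the data, and know $m$, $q$ and $H$.

### 4.1 Time-uniform control of the false discovery proportion

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,\alpha,\delta,f_0,f_1)$ such that, for all $K,m,q,H$, every procedure satisfying (2) has*
$$\mathcal D(m,q,H)\ge(1-\delta-\varepsilon)\Psi/I-Cm .$$

The factor $1-\delta$ can be attained by an initial coin toss. With probability $\delta-\varepsilon$, report all streams forever. Otherwise, run the proposed procedure with $\varepsilon$ in place of $\delta$. Theorems 1–3 therefore give, for fixed $\alpha,\delta,f_0,f_1$,
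$$\inf_{\text{procedures satisfying (2)}}\mathcal D(m,q,H)=(1-\delta+o(1))\frac{\Psi}{I}\qquad\text{as }\Psi/m\to\infty. \tag{13}$$
No other relation among $K,m,q,H$ is needed. The coin toss has no practical value, and omitting it costs only the factor $1/(1-\delta)$.

### 4.2 FDR control at all stopping times

Under (3), the level itself can be randomized, which changes the constant. Define
$$\Gamma(w)=w+\frac{w^2}2+(1-w)\log(1-w),\qquad\kappa^*(\alpha)=\max_{\alpha<w<1}\frac{w-\alpha}{\Gamma(w)}. \tag{14}$$

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,\alpha,f_0,f_1)$ such that the following hold for all $K,m,H$.*

*(a) Every procedure satisfying (3) has*
$$\mathcal D(m,m,H)\ge\frac{1-\varepsilon}I\Big\{(1-\alpha)m\log\frac Km+\kappa^*(\alpha)\log m\log H\Big\}-C(m+\log H).$$

*(b) The proposed procedure, run with a small $\delta$ and a suitable random level that do not depend on $K,m,H$, satisfies (3) and*
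$$\mathcal D(m,m,H)\le\frac{1+\varepsilon}I\Big\{m\log\frac Km+\kappa^*(\alpha)\log m\log H\Big\}+C(m+\log H).$$

If $m\to\infty$ and $m\log(eK/m)=o(\log m\log H)$, the minimax delay under (3) is thus asymptotic to $\kappa^*(\alpha)\log m\log H/I$. Both $\kappa$ and $\kappa^*$ are asymptotic to $1/(4\alpha)$ as $\alpha\to0$. At $\alpha=0.1$ they are about $2.50$ and $2.41$.

### 4.3 Comparison with streamwise procedures

**Proposition 1.** *Suppose that $\mathbf P_\nu(k\in\mathcal R_\tau)\le\beta<1$ whenever $\nu_k=\infty$ and $\tau$ is a bounded stopping time. For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,\beta,f_0,f_1)$ such that*
$$\mathcal D(m,m,H)\ge(1-\beta-\varepsilon)\frac{m\log H}I-Cm\log(em).$$

A streamwise e-process is nonnegative and has stopped mean at most one when its stream never changes. The e-BH procedure lists a stream only if its e-process is at least $1/\alpha$. By Markov's inequality, Proposition 1 applies with $\beta=\alpha$, however the e-processes are built. For fixed $K$ and $m$ and large $H$, its worst-case delay therefore exceeds the optimum by a factor of order at least $m/\log(em)$.

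This comparison concerns ordinary e-processes. The compound e-processes of Wang et al. (2025) form a much larger class. Streamwise e-BH also tolerates dependence between streams, which our procedure is not shown to do.

## 5 The proposed monitoring procedure for unknown post-change means

Let $f_0$ be the $N(0,1)$ density, and let stream $k$ change to $N(\mu_k,1)$. Only a bound $|\mu_k|\ge\rho>0$ is known. Choose a finite grid $\mathcal M$ containing $\pm\rho$, and let $W^a_{k,n}$ be the CUSUM statistic for the shift $a$. Run the procedure with
$$W_{k,n}=\Big(\max_{a\in\mathcal M}W^a_{k,n}-\log|\mathcal M|\Big)^+,\qquad J_0=\frac{\rho^2}4,\qquad\ell_n=\Big\lceil\frac{4b_n+\log|\mathcal M|}{J_0}\Big\rceil .$$

**Corollary 1.** *This procedure satisfies (2) for all means with $|\mu_k|\ge\rho$. If the changed streams have a common mean $\mu$, Theorem 2 holds with $I$ replaced by $I_{\mathcal M}=\{\mu^2-\min_{a\in\mathcal M}(\mu-a)^2\}/2$, and with $C$ depending also on $\mu$, $\rho$ and $\mathcal M$.*

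Theorem 3 applies with $I=\mu^2/2$. The first-order cost of not knowing $\mu$ is therefore at most the factor $I/I_{\mathcal M}$, which a fine grid brings close to one on any bounded range of means.

## 6 Conclusion

For independent streams, we have determined the first-order minimax delay of a revisable list whose FDP is controlled at all times. The cost of unknown change times is shared among the changes, and $m$ arbitrary changes pay it only $O(\log m)$ times. The local CUSUM statistics are enough to attain the bound.

The results are theoretical, and the constants in (7) have not been tuned or tested numerically. Under (3), the bounds differ by up to the factor $1-\alpha$ when their two leading terms are comparable, and the exact coefficient of $\log H$ for fixed $m$ is not determined. These questions and dependent streams remain open.

## Appendix

Throughout, $x=\log(K/m)$, $h=\log H$ and $g=\log(2+m+x+h)$. Constants $C$ may change from line to line and never depend on $K,m,q,H$ or $\nu$. We use $\sum_{j\le m}\log(m/j)\le m$. We also use that, for any $C$ and $\eta>0$, there is $C'$ with
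$$Cg^2\le\eta(x+h)+C'm. \tag{15}$$
Under $\mathbf P_1$, $Z$ denotes the log-likelihood ratio of an observation from $f_1$, and $S_d$ is a sum of $d$ independent copies of $Z$.

For $0<w\le1$, put $\phi(a,w)=(w-a)^+/\{w(1-a)\}$ if $0\le a<1$, and $\phi(a,w)=0$ if $a\ge1$. This function is nonincreasing in $a$ and nondecreasing in $w$. For $w=u/(j+u)$ and $a<1$, it equals $(1-aj/\{(1-a)u\})^+$. Hence
$$\phi(\alpha,w)\le\big(1-r_\alpha(j)/u\big)^+\le\phi(\alpha,w)+1/u. \tag{16}$$

### Proof of Lemma 1

Let $\sigma_i=u_1+\cdots+u_i\le m$. Call $i$ *active* if its term in (10) is positive. This is equivalent to $u_i>\alpha\sigma_i$, and so to $\sigma_i>\sigma_{i-1}/(1-\alpha)$. Thus $\sigma_i$ grows geometrically along the active indices. For active $i$ we also have $u_i\log(m/u_i)\le\sum_{\sigma_{i-1}<j\le\sigma_i}\log\{m/(\alpha j)\}$. Therefore
$$\#\{\text{active }i\}\le C\log(em),\qquad\sum_{\text{active}}\frac1{u_i}\le C,\qquad\sum_{\text{active}}u_i\log\frac m{u_i}\le Cm. \tag{17}$$
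This gives $c_\alpha(m,q)\le C\min\{q,\log(em)\}$. For the reverse bound, take $\sigma_i=d^{\,i-1}$ with an integer $d\ge1+2\alpha/(1-\alpha)$. Every term is then at least $1/2$.

By (16), an active term with $i\ge2$ is at most $\kappa(\alpha)\log(\sigma_i/\sigma_{i-1})+1/u_i$. Summing gives the upper bound in (11). Conversely, let $w$ attain $\kappa(\alpha)$, and take $\sigma_1=1$ and $\sigma_i=\lceil\sigma_{i-1}/(1-w)\rceil\le C(1-w)^{-i}$. Each term is at least $\phi(\alpha,w)=\kappa(\alpha)\log\frac1{1-w}$, which gives the lower bound. ∎

### Proof of Theorem 1

Let $\mathcal E(n,\lambda)$ be the event that, for every $r\ge1$, any $r$ streams with $\nu_k>n$ have $\sum W_{k,n}<r\,z(r,\lambda)$. The following soft-thresholding bound is of the type used by K. Liu et al. (2019).

**Lemma 2.** $\mathbf P_\nu(\mathcal E(n,\lambda))\ge1-e^{-\lambda}$.

*Proof.* Fix $r$. Let $\Sigma=\sum_{k:\nu_k>n}(W_{k,n}-\log(K/r))^+$ and $y=(2\sqrt r+\sqrt\lambda)^2$. A violation by $r$ streams implies $\Sigma\ge y$. By (5) and independence, for $0<\theta<1$,
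$$\mathbf E_\nu e^{\theta\Sigma}\le\Big(1+\frac rK\frac\theta{1-\theta}\Big)^K\le e^{r\theta/(1-\theta)}.$$
Taking $\theta=1-\sqrt{r/y}$ gives $\mathbf P_\nu(\Sigma\ge y)\le e^{-(\sqrt y-\sqrt r)^2}\le e^{-\lambda-r}$. Now sum over $r$. ∎

Let $a_1<a_2<\cdots$ enumerate the deterministic set
$$\mathcal H=\{n:0\le n-\nu_k<2\ell_n\text{ for some }k\}.$$
Define
$$\Omega_1=\bigcap_n\mathcal E(n,\lambda(n)),\qquad\Omega_2=\bigcap_i\mathcal E(a_i,\lambda(i)),$$
$$\Omega_3=\{W_{k,n}\ge J_0(n-\nu_k+1)-2b_1\text{ for all }k\text{ and }n\ge\nu_k\}.$$
By Lemma 2, each of $\Omega_1$ and $\Omega_2$ fails with probability at most $\delta/3$. The CUSUM statistic dominates the sum of the post-change log-likelihood ratios, and $\mathbf E_1e^{(J_0-Z)/2}=1$. By Ville's inequality, $\Omega_3$ fails with probability at most $Ke^{-b_1}\le\delta/6$. We work on the intersection of the three events.

By $\Omega_1$ with $r=1$, every confirmed stream has changed. At a quiet time with $|\mathcal C|=j\ge1$, it follows that $\mathrm{FDP}_n\le r_\alpha(j)/\{j+r_\alpha(j)\}\le\alpha$. If $j=0$, the list is empty.

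Now let $T$ be an alarm time. We claim that every stream with $\nu_k\le T-\ell_T$ is already confirmed. For such a stream, $\Omega_3$ gives $W_{k,T-1}\ge4b_T-2b_1\ge b_{T-1}$. If $T-1$ ended a window, Step 3 confirmed it. If $T-1$ was quiet, it was confirmed earlier, since otherwise (8) would have held with $r=1$. This proves the claim.

By $\Omega_1$, one of the unconfirmed streams that triggered the alarm has $\nu_k\le T$. By the claim, it has $\nu_k>T-\ell_T$. Every $n$ in the window satisfies $n-T\le\ell_n$, so $n=a_i$ for some $i$.

Consider an element of $\mathcal H$ that is at most $n-2\ell_n$. It lies in $[\nu_k,\nu_k+2\ell_n)$ for a stream with $\nu_k\le n-2\ell_n\le T-\ell_T$, and this stream is confirmed. At most $2\ell_n$ other elements of $\mathcal H$ are at most $n$. Hence $i\le2\ell_n(|\mathcal C|+1)$, and $\Omega_2$ implies $\mathcal E(n,\lambda_n')$.

On this event, at most $\lfloor\alpha R_n\rfloor$ unchanged streams reach $z(\lfloor\alpha R_n\rfloor+1,\lambda_n')$. Every listed stream reaches this value, so $\mathrm{FDP}_n\le\alpha$. ∎

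### Proof of Theorem 2

This proof does not restrict to the events used above. Take $\varepsilon\le1/2$ and $J=(1-\varepsilon)I$. Then $J\ell_n\ge2b_n$.

*Linear lower bounds.* For a changed stream, let $S_{k,d}$ be the sum of its first $d$ post-change log-likelihood ratios, and put $Y_k=\sup_{d\ge0}(Jd-S_{k,d})$. Since $\mathbf E_1e^{-Z}\le1$ and $\mathbf E_1Z>J$, some $\theta>0$ has $\mathbf E_1e^{\theta(J-Z)}\le1$. Ville's inequality then gives $\mathbf EY_k\le1/\theta$. With $t_k=\nu_k+\lceil(x+Y_k)/J\rceil$, we have
$$W_{k,n}\ge x+J(n-t_k),\qquad n\ge t_k. \tag{18}$$
Call stream $k$ *due* at time $n$ if $n\ge t_k$. Relabel the changed streams so that $t_1\le\cdots\le t_m$. Let $M_n$ be the positive part of the number of due streams minus the number of listed streams that have changed. Then
$$D(\nu)\le\mathbf E\sum_{k\le m}(t_k-\nu_k)+\mathbf E\sum_nM_n\le\frac{mx}J+Cm+\mathbf E\sum_nM_n .$$

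*The relevant times.* Both $b_n$ and $z(1,\lambda_n')$ are at most $C\log(eKn)$. If $J(n-t_k)$ is below either of them, then
$$n\le C(t_k+\log K)\le n^*:=\Big\lceil C_0H\Big(1+\sum_{j\le m}Y_j\Big)\log(eK)\Big\rceil \tag{19}$$
for a suitable constant $C_0$. Let $\mathcal C_\infty$ be the set of streams that are ever confirmed. By (5), $\mathbf E|\mathcal C_\infty|\le m+K\sum_ne^{-b_n}\le m+1$. Put $\Lambda=\lambda(n^*)$ and $\Lambda'=\lambda(2\ell_{n^*}(|\mathcal C_\infty|+1))$. Jensen's inequality gives $\mathbf E\log n^*\le h+Cg$, and then
$$\mathbf E\Lambda\le h+Cg,\qquad\mathbf E\Lambda'\le Cg. \tag{20}$$

*Windows.* At a window time $n\ge t_j$, streams $1,\ldots,j$ all have statistics of at least $x+J(n-t_j)$. If this value is at least $z(\lfloor\alpha j\rfloor+1,\lambda_n')$, rule (9) lists all of them. So if stream $j$ is not listed, then $n\le n^*$ and
$$J(n-t_j)\le\log\frac m{\alpha j}+8+\frac{2\Lambda'}{\alpha j}.$$
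Summing over $j$, windows contribute at most $Cm+C\Lambda'\log(em)$ to $\sum M_n$. The mean of this is at most $Cm+Cg^2$.

*Quiet periods.* A quiet period is a maximal run of quiet times. Only periods in which an unconfirmed stream is due contribute. Number them $i=1,2,\ldots$. By (8), (18) and (19), period $i$ has a last time $n_i\le n^*$. Let $P_i$ be the set of unconfirmed streams due at $n_i$, and put
$$u_i=|P_i|,\qquad\sigma_i=u_1+\cdots+u_i,\qquad r_i=r_\alpha(\sigma_{i-1}).$$
At the end $T'$ of the next window, each member of $P_i$ has $W_{k,T'}\ge J\ell_{T'}\ge b_{T'}$ and is confirmed. So the sets $P_i$ are disjoint, and at least $r_i$ provisional entries are allowed during period $i$.

Let $V_n(y)=\#\{k:\nu_k>n,\ W_{k,n}\ge y\}$. At a time $n$ in period $i$, let $u(n)$ be the number of due members of $P_i$. Let $j(l)$ be the $l$th smallest label in $P_i$, and put $y_l=x+J(n-t_{j(l)})$.

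Suppose that $l\le\min\{u(n),r_i\}$ and $V_n(y_l)\le r_i-l$. Then at least $l$ changed unconfirmed streams are listed. Indeed, either the first $l$ members of $P_i$ are all listed, or there are at least $r_i$ provisional entries and each has a statistic of at least $y_l$. It follows that
$$M_n\le(u(n)-r_i)^++\#\big\{l\le\min\{u(n),r_i\}:V_n(y_l)\ge r_i-l+1\big\}. \tag{21}$$

*The second term of (21).* Put
$$\xi_j=\frac1m\sum_{d\ge0}e^{Jd/2}\,V_{t_j+d}(x+Jd).$$
The $t_j$ depend only on post-change observations, while the $V_n$ depend only on pre-change observations. So (5) gives $\mathbf E\xi_j\le\sum_de^{-Jd/2}\le C$. For any $a\ge1$, the inequality $V_{t_j+d}(x+Jd)\ge a$ forces $e^{Jd/2}\le m\xi_j/a$. It therefore holds for at most $1+(2/J)\{\xi_j+\log^+(m/a)\}$ values of $d$.

It remains to sum the logarithms. Suppose $r_i\ge1$, and let $u_i'=\min(u_i,r_i)$. The numbers $\log\{r_i/(r_i-l+1)\}$ increase in $l$, and their average over $l\le r_i$ is at most one. Also $\sigma_{i-1}+u_i'\le2r_i/\alpha$. Hence
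$$\sum_{l\le u_i'}\log^+\frac m{r_i-l+1}\le u_i'+u_i'\log^+\frac m{r_i}\le\sum_{j=\sigma_{i-1}+1}^{\sigma_{i-1}+u_i'}\Big(1+\log\frac{2m}{\alpha j}\Big).$$
These ranges of $j$ are disjoint subsets of $\{1,\ldots,m\}$. The second term of (21) thus contributes at most $Cm$ in expectation.

*The first term of (21).* Put $c_i=(1-r_i/u_i)^+$. Since $u(n)\le u_i$, we have $(u(n)-r_i)^+\le c_iu(n)$. The sum of $u(n)$ over period $i$ is at most $u_i+\sum_{k\in P_i}(n_i-t_k)$. There is no alarm at $n_i$, so (8) and (18) give
$$J\sum_{k\in P_i}(n_i-t_k)\le u_i\,z(u_i,\lambda(n_i))-u_ix\le u_i\log\frac m{u_i}+(1+\varepsilon)\lambda(n_i)+Cu_i .$$
Only active indices contribute, so (17) applies. Collecting all the terms,
$$D(\nu)\le\frac{mx}J+\frac{1+\varepsilon}J\,\mathbf E\sum_ic_i\lambda(n_i)+Cm+Cg^2. \tag{22}$$

*Counting the periods.* Let $T_i$ be the last alarm before period $i$, with $T_i=0$ if there is none. Call the period *fresh* if $(T_i,n_i]$ contains a change time. These intervals are disjoint, so at most $q$ periods are fresh. Deleting the other periods from the sequence $(u_i)$ can only increase the remaining $c_i$. Hence
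$$\sum_{\text{fresh}}c_i\lambda(n_i)\le c_\alpha(m,q)\Lambda .$$

If period $i$ is not fresh, pick $k\in P_i$. Then $\nu_k\le T_i$, but $k$ was not confirmed at the end $T_i'$ of that window. Thus $b_{T_i'}>J\ell_{T_i'}-Y_k$, which gives $Y_k>b_{T_i'}\ge\log(K\nu_k)$. The first inequality in (19) now gives $n_i\le Ce^{Y_k}$, so $\lambda(n_i)\le C(1+Y_k)$. Since the $P_i$ are disjoint, these periods contribute at most $Cm$ in expectation.

By (20), (22) and Lemma 1, $D(\nu)\le(1+\varepsilon)\Psi/J+Cm+Cg^2$. Since $x+h\le\Psi$, the result follows from (15) after rescaling $\varepsilon$. ∎

### Lemmas for the lower bounds

Fix $0<\eta<\min(1/4,1-\alpha)$. Let $\beta=\delta$ under (2), and $\beta=\alpha$ under (3). The $L^1$ law of large numbers gives
$$\omega_d:=\mathbf E_1|S_d-dI|\le\eta^2Id+C.$$

A *base configuration* $\nu$ has $j<m$ changes, all by some time $t\ge0$. For $1\le u\le m-j$ and $s\ge t$, let $\mathbf Q$ be the law under which, in addition, a uniformly chosen set $B$ of $u$ other streams changes at time $s+1$. Put $\Delta_d=|B\setminus\mathcal R_{s+d}|$. From now on, $S_{k,d}$ is the log-likelihood ratio of stream $k$ over the times $s+1,\ldots,s+d$.

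**Lemma 3.** $\displaystyle\sum_{1\le d\le x/I}\mathbf E_{\mathbf Q}\Delta_d\ge(1-\beta-6\eta)\frac{ux}I-Cu$.

*Proof.* We may assume that $x$ exceeds a large constant, so that $m\le K/2$. A list with more than $m/\eta$ entries has FDP above $1-\eta$. At any fixed time, this has probability at most $\beta/(1-\eta)\le\beta+2\eta$.

Generate $B$ by choosing a uniform set $B'$ of size $u-1$, and then a uniform stream $k$ among the at least $K/2$ remaining ones. If only $B'$ were added to the base configuration, $k$ would be independent of the data given $B'$. The probability that the list contains $k$ and has at most $m/\eta$ entries would then be at most $2e^{-x}/\eta$. The likelihood ratio for changing $k$ as well is $e^{S_{k,d}}$. Splitting on the event $S_{k,d}\le(1-\eta)x$ gives, for $d\le(1-2\eta)x/I$,
$$\mathbf Q(k\in\mathcal R_{s+d})\le\beta+2\eta+\frac{2e^{-\eta x}}\eta+\frac{\omega_d}{\eta x}\le\beta+4\eta .$$
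Since $\mathbf E_{\mathbf Q}\Delta_d=u\,\mathbf Q(k\notin\mathcal R_{s+d})$, summing over $d$ proves the lemma. ∎

The next lemma adapts the usual choice of a time block with few false alarms (Lai, 1998) to errors that can be withdrawn.

**Lemma 4.** *Let $F_n\in[0,1]$ be adapted, with $F_0=0$ and $\mathbf E_\nu F_\tau\le\beta$ for all bounded stopping times. Let $N,L\ge1$ be integers. There are $s\in\{t,t+L,\ldots,t+(N-1)L\}$ and an $\mathcal F_s$-measurable $U\in[0,1]$ with $\mathbf E_\nu U\le\beta$ such that*
$$\mathbf P_\nu\Big(\max_{1\le d\le L}F_{s+d}>U+\eta\Big)\le\frac1{N\eta^2}.$$

*Proof.* Define the Snell envelope by $U_{t+NL}=F_{t+NL}$ and $U_n=\max\{F_n,\mathbf E_\nu(U_{n+1}\mid\mathcal F_n)\}$. It is a supermartingale in $[0,1]$ that dominates $F_n$. Stopping at the first time from $n$ onwards at which the two processes agree shows that $\mathbf E_\nu U_n\le\beta$.

Let $\zeta_{n+1}=U_{n+1}-\mathbf E_\nu(U_{n+1}\mid\mathcal F_n)$. Since $1-U_n$ is a nonnegative submartingale,
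$$\mathbf E_\nu\zeta_{n+1}^2\le\mathbf E_\nu(1-U_{n+1})^2-\mathbf E_\nu(1-U_n)^2 .$$
These terms sum to at most one. So one of the $N$ blocks has $\sum_{d=1}^L\mathbf E_\nu\zeta_{s+d}^2\le1/N$. We also have $F_{s+d}-U_s\le\zeta_{s+1}+\cdots+\zeta_{s+d}$. Kolmogorov's maximal inequality gives the claim with $U=U_s$. ∎

**Lemma 5.** *Let $L=\lceil(x+h)/I\rceil+1$ and $N=\lceil H^{1-\eta}\rceil$. For each base configuration there are $s\in[t,t+(N-1)L]$ and a random variable $U\in[0,1]$ with $\mathbf EU\le\beta$ such that, for every $1\le u\le m-j$,*
$$\sum_{d=1}^L\mathbf E_{\mathbf Q}\Delta_d\ge\frac{(1-\beta-8\eta)ux+(\chi-5\eta)h}I-Cu. \tag{23}$$
*Here $\chi=(1-\delta-2\eta)(1-r_\alpha(j)/u)^+$ under (2), and $\chi=\mathbf E\,\phi(U+\sqrt\eta,\,u/(j+u))$ under (3).*

*Proof.* Let $F_n^\circ$ be the FDP of $\mathcal R_n$ computed as if the base configuration were true. Apply Lemma 4 with $F_n=\mathbb 1(F_n^\circ>\alpha)$ under (2), and with $F_n=F_n^\circ$ under (3). If $u>h/I$, the term in $h$ is at most $u$, and Lemma 3 gives (23). Assume therefore that $u\le h/I$.

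Put $G_d=\{F_{s+d}>U+\eta\}$, and let $\mathcal I$ be the set of integers $d$ with $x<dI\le x+(1-3\eta)h/u$. We first show that $G_d$ remains unlikely under $\mathbf Q$.

Let $p=u/(K-j)$. Then $p\le m/K=e^{-x}$ and $\binom{K-j}u\ge p^{-u}$. So the likelihood ratio of $\mathbf Q$ to $\mathbf P_\nu$ on $\mathcal F_{s+d}$ is at most $\prod_k(1+pe^{S_{k,d}})$, where $k$ ranges over the $K-j$ streams that are unchanged under $\nu$. For $d\in\mathcal I$, its logarithm is at most $(1-3\eta)h+\Xi$, where
$$\Xi=\sum_{k\notin B}pe^{S_{k,d}}+\sum_{k\in B}\big(1+|S_{k,d}-dI|\big).$$
We have $\mathbf E_{\mathbf Q}\Xi\le u(2+\omega_d)\le\eta^2(ux+h)+Cu$. Splitting on the event $\Xi\le\eta h$ gives
$$\mathbf Q(G_d)\le\frac{e^{-\eta h}}{\eta^2}+\frac{\eta^2(ux+h)+Cu}{\eta h}.$$
Since $|\mathcal I|\le2h/(uI)$,
$$u\sum_{d\in\mathcal I}\mathbf Q(G_d)\le\frac{2\eta(ux+h)}I+Cu. \tag{24}$$

If $F^\circ_{s+d}\le a<1$, the list has at most $\lfloor aj/(1-a)\rfloor$ entries outside the $j$ old streams. Under (2), this holds with $a=\alpha$ on $G_d^c\cap\{U<1-\eta\}$, and $U<1-\eta$ has probability at least $1-\delta-2\eta$. Under (3), it holds on $G_d^c$ with $a=U+\sqrt\eta$ whenever this is below one. The law of $U$ is the same under $\mathbf Q$ and $\mathbf P_\nu$. In both cases,
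$$\mathbf E_{\mathbf Q}\Delta_d\ge u\chi-u\,\mathbf Q(G_d).$$
Sum this over $\mathcal I$, using (24) and $|\mathcal I|\ge(1-3\eta)h/(uI)-1$. Adding Lemma 3, which concerns different values of $d$, gives (23). ∎

### Proof of Theorem 3

Take $L$ and $N$ as in Lemma 5. First suppose $2mL>H^\eta$. Then $h\le Cg$, so Lemma 1 and (15) give $c_\alpha(m,q)h\le\eta\Psi+Cm$. The result follows from Lemma 3 with $j=s=0$ and $u=m$.

Now suppose $2mL\le H^\eta$, so that $mNL\le H$. Choose a maximizer $u_1,\ldots,u_p$ in (10). By deleting inactive terms and enlarging the last group, we may assume that all terms are active and that $\sum u_i=m$. By (17) and Lemma 1, $p\le C_\alpha c_\alpha(m,q)$, where $C_\alpha$ depends only on $\alpha$.

Start with no changes. At stage $i$, apply Lemma 5 to the current configuration, with $t=(i-1)NL$ and $u=u_i$. Fix a set $B$ for which the expected value of $\sum_{d\le L}\Delta_d$ is at least its average over $B$, and add these changes to the configuration. Later changes occur after time $iNL$, so they do not affect the delay counted at this stage.

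The final configuration has $m$ changes by time $H$, at $p\le q$ distinct times. Its delay is at least
$$\frac{(1-\delta-8\eta)mx+(1-\delta-2\eta-5C_\alpha\eta)\,c_\alpha(m,q)\,h}I-Cm .$$
Taking $\eta$ small completes the proof. ∎

### Proof of Theorem 4

We have $\Gamma(0)=0$, $\Gamma'(w)=w-\log(1-w)$ and $\Gamma''(w)=1+1/(1-w)$. Since $\Gamma'(w)\to\infty$ as $w\to1$, the maximum in (14) is attained at some $w_0\in(\alpha,1)$. At this point,
$$\kappa^*(\alpha)\Gamma'(w_0)=1,\qquad\kappa^*(\alpha)\Gamma(w_0)=w_0-\alpha. \tag{25}$$
Write $\psi(w)=w\log\frac1{1-w}$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(w)=\Gamma''(w)/(1-w)$.

*(a)* The case $2mL>H^\eta$ follows from Lemma 3 and (15), as in Theorem 3. Assume $2mL\le H^\eta$. Let $\Pi$ be the measure on $(0,w_0]$ with density $2$ and an additional atom of mass $1-w_0$ at $w_0$. Direct integration gives
$$\int w\,\phi(a,w)\,\Pi(dw)=(w_0-a)^+,\qquad\int\psi\,d\Pi=\Gamma(w_0).$$
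Take $\eta$ so small that $\kappa':=(w_0-\alpha-\sqrt\eta)/\Gamma(w_0)>5\sqrt\eta$. For any $U\ge0$ with $\mathbf EU\le\alpha$, the two identities yield some $w\in(0,w_0]$ with
$$\mathbf E\,\phi(U+\sqrt\eta,w)\ge\kappa'\log\frac1{1-w}.$$
The left side is then positive, so $w>\sqrt\eta$.

Use the staged construction of Theorem 3, beginning with a single change. While the current number $j$ of changes is at most $(1-w_0)m$, take $s$ and $U$ from Lemma 5 and choose $w$ as above. Then increase $j$ to $j'=\lceil j/(1-w)\rceil\le m$. This order of choices is allowed because $s$ and $U$ do not depend on $u$. Since $(j'-j)/j'\ge w$, this stage has
$$\chi-5\eta\ge(\kappa'-5\sqrt\eta)\log\frac1{1-w}\ge(\kappa'-5\sqrt\eta)\Big(\log\frac{j'}j-\frac1j\Big).$$
The values of $j$ grow geometrically. So these bounds sum to at least $(\kappa'-5\sqrt\eta)\log m-C$.

Add any remaining changes as one last group, and use only Lemma 3 for the first and last groups. There are at most $m$ stages, so all changes occur by time $H$. Summing over the stages and taking $\eta$ small proves (a).

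*(b)* Take $\eta<\alpha/2$, put $\alpha'=\alpha-2\eta$, and now let $w_0$ correspond to $\alpha'$. Draw $A$ from the density $\kappa^*(\alpha')\Gamma''(a)$ on $(0,w_0)$. By (25), this is a probability density and $\mathbf EA=\alpha'$. For $0<w<1$,
$$w\,\mathbf E\phi(A,w)\le\kappa^*(\alpha')\int_0^w(w-a)\psi''(a)\,da=\kappa^*(\alpha')\psi(w). \tag{26}$$
Run the procedure at level $\bar A=\min\{w_0,\eta\lceil A/\eta\rceil\}$, with $\delta=\eta$. Theorem 1 gives $\mathbf E_\nu\sup_n\mathrm{FDP}_n\le\mathbf E\bar A+\eta\le\alpha$, so (3) holds.

The level $\bar A$ takes finitely many values in $(0,1)$, so (17) and (22) hold with common constants. The alarms, the confirmations, the numbers $u_i$ and the variable $\Lambda$ do not depend on the level. Since $\bar A\ge A$, (16), (17) and (26) show that the average of $\sum_ic_i$ over the level is at most
$$C+\kappa^*(\alpha')\sum_{i\ge2}\log(\sigma_i/\sigma_{i-1})\le C+\kappa^*(\alpha')\log m .$$
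Insert this in (22), and use $\lambda(n_i)\le\Lambda$, (20) and (15). The function $\kappa^*$ is finite and convex on $(0,1)$, hence continuous. Taking $\eta$ small and rescaling $\varepsilon$ proves (b). ∎

### Proof of Proposition 1

Let $L=\lceil h/I\rceil+1$ and $N=\lceil H^{1-\eta}\rceil$. If $2mL>H^\eta$, then $h\le C\log(em)$ and there is nothing to prove.

Otherwise, treat $k=1,\ldots,m$ in turn. Apply Lemma 4 to the current configuration, with $t=(k-1)NL$ and $F_n=\mathbb 1(k\in\mathcal R_n)$, and let stream $k$ change at time $s+1$. The likelihood ratio is $e^{S_{k,d}}$. For $d\le(1-3\eta)h/I$, split on the event $S_{k,d}\le(1-2\eta)h$. The probability that $k$ is listed at time $s+d$ is then at most
$$\beta+\eta+\frac{e^{-\eta h}}{\eta^2}+\frac{\omega_d}{\eta h}\le\beta+2\eta+\frac Ch .$$
Summing the complementary probabilities over $d$ and $k$, and taking $\eta$ small, proves the proposition. ∎

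### Proof of Corollary 1

A union bound over $\mathcal M$ gives (5). For $a=\rho\,\mathrm{sign}(\mu_k)$, the post-change increments $Z=aX-a^2/2$ satisfy $\mathbf Ee^{(J_0-Z)/2}\le1$. So the bound defining $\Omega_3$ holds with the same probability once $\log|\mathcal M|$ is subtracted from it. The longer window compensates for this term, and the proof of Theorem 1 is otherwise unchanged.

For the delay, use the grid point nearest to $\mu$. Its post-change increments are normal with mean $I_{\mathcal M}\ge\rho^2/2>J_0$. Define $Y_k$ from these increments with $J=(1-\varepsilon)I_{\mathcal M}$, and add $\log|\mathcal M|$ to it. Then $\mathbf EY_k\le C$ and $W_{k,n}\ge J(n-\nu_k+1)-Y_k$ for $n\ge\nu_k$. These facts and (5) are the only properties of the local statistics used in the proof of Theorem 2. ∎
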